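\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Algorithm}{Algorithm}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A cubic regularization method with polynomial average cost for real eigenpairs of high order symmetric tensors}
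\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study the analogue of Smale's 17th problem for real eigenpairs of real symmetric tensors of order $r$ and dimension $n$. For each fixed $r\ge 40$ we give a deterministic algorithm, in the real number model, that returns a vector from which Newton's method is certified to converge quadratically to a Z-eigenvector. Its expected cost on a Gaussian tensor is $O(n^3N)$, where $N$ is the number of independent entries. For H-eigenvectors and fixed even $r\ge130$, the expected cost is $O(n^{12}N)$. The eigenvector is a nondegenerate local minimizer of the Rayleigh quotient, but it need not be a global one. The algorithm repeats a cubic regularization method along a path of tensors. The main step shows that, at these orders, each repetition on the same tensor succeeds with constant probability, even after the earlier ones have failed. Hard inputs are then so rare that an exponential time method can handle them at negligible average cost. The problem remains open for lower orders.

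\section{Introduction}
Qi \cite{Qi} and Lim \cite{Lim} introduced eigenvalues of tensors in 2005. Many methods are now available for real symmetric tensors. They include the shifted power method \cite{KM}, unconstrained minimization \cite{Han}, semidefinite relaxations \cite{CDN} and homotopy continuation \cite{CHZ}. Chang and Zhu \cite{CZ} adapted cubic regularization \cite{NP,CGT} to this problem. Their method uses the tensor through the matrix-valued product $\A\x^{r-2}$, and it needs few iterations in their experiments. Their analysis is asymptotic and does not bound the work needed to reach an eigenpair. In the worst case, computing an extreme eigenvalue is NP-hard \cite{HL}.

Smale's 17th problem \cite{Smale} gives a standard meaning to efficiency on typical inputs. One has to find a point from which Newton's method converges quadratically at once, and the \emph{expected} cost on a Gaussian input has to be polynomial. For complex polynomial systems this was achieved in \cite{BP,BC,Lairez}. Corresponding results hold for complex eigenpairs of matrices \cite{ABBCS} and of tensors \cite{Breiding}. They use the fact that a generic complex homotopy avoids singular problems, which fails over the reals.

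Less is known in the real case. Montanari and Subag \cite{MS} solve random real systems in polynomial time with high probability. For fixed degrees, they need the number of variables $n$ to exceed the number of equations by order $\sqrt{n\log n}$, whereas an eigenvalue problem is a square system. A Gaussian symmetric tensor is also the Hamiltonian of a spherical spin glass \cite{ABC}. Subag's algorithm \cite{Subag} finds points of low energy for it, but does not produce exact critical points. Huang and Sellke \cite{HS} show that Langevin dynamics does not find uniformly stable local optima in dimension-free time. Cortild and Cartis \cite{CC} study cubic regularization and other methods under random perturbations of the objective. We know of no earlier polynomial bound on the expected cost of computing a real eigenpair of a symmetric tensor of any fixed order $r\ge3$.

In this paper we prove such a bound for Z-eigenpairs of every fixed order $r\ge40$, and for H-eigenpairs of every fixed even order $r\ge130$ (Theorem \ref{main}). The algorithm is deterministic. In terms of the input size $N$, its average cost is $O(N^{1+3/r})$ in the first case and $O(N^{1+12/r})$ in the second. At the same orders, it can also produce polynomially many distinct local minimizers, with an exponentially small probability of failure (Theorem \ref{many}).

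The difficulty lies in the rare inputs. A cost that is polynomial in $n$ and $1/\eta$ outside a set of inputs of measure $\eta$ can still have infinite mean. Restarting corrects unlucky choices of the algorithm, but in general it does nothing for an unlucky input. We show that at high order it does both: a new run meets what is effectively a new Gaussian tensor. Hence $O(n)$ runs reduce the probability of failure to $e^{-Dn}$, for any prescribed constant $D$.

Several ingredients have precedents. That random perturbations isolate a global optimum is the idea of \cite{MVV,BV}, and our analysis of one run is a local counterpart. Independent Langevin trajectories are known to stay nearly orthogonal for bounded times \cite{HS}; we need a similar property over polynomially many steps. We use Matheron's representation of a conditioned Gaussian vector, see \cite{Wilson}. The idea of taking random numbers from the input is due to Lairez \cite{Lairez}, who uses its digits where we use some of its entries.

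Section 2 contains notation and two Gaussian estimates. The algorithms are described in Section 3. Section 4 analyzes one run and then repeated runs. The average cost is bounded in Section 5, and Section 6 discusses what remains open.

\section{Preliminary}
The order $r\ge3$ is fixed and $n\ge2$. The real symmetric tensors of order $r$ and dimension $n$ form a Euclidean space of dimension $N=\binom{n+r-1}{r}$ under the Frobenius norm $\|\cdot\|_F$. Contracting $\A$ with a vector $\x$ in $r$, $r-1$ or $r-2$ modes gives the scalar $\A\x^r$, the vector $\A\x^{r-1}$ or the matrix $\A\x^{r-2}$. Each costs $O(N)$ operations. We count arithmetic operations, comparisons and square roots of real numbers at unit cost.

For vectors and matrices, $\|\cdot\|$ is the Euclidean and the operator norm. For tensors, $\|\A\|=\max_{\|\x\|=1}|\A\x^r|$. By Banach's theorem this is also the norm of $\A$ as a multilinear form, so $\|\A\|\le\|\A\|_F\le n^{r/2}\|\A\|$. We write $\Sym$ for symmetrization, and define $\A\circ U$ by $(\A\circ U)\x^r=\A(U\x)^r$.

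The letters $c,C$ and the symbols $O$, $\asymp$ involve constants that depend only on $r$ and, where it occurs, on the constant $D$ of Section 3.2.

\begin{Definition}[\cite{Qi}]
A unit vector $\x\in\mathbb R^n$ is a Z-eigenvector of $\A$ if $\A\x^{r-1}=\lambda\x$ for a real $\lambda$. It is an H-eigenvector if $\A\x^{r-1}=\lambda\x^{[r-1]}$, where $\x^{[r-1]}=(x_1^{r-1},\dots,x_n^{r-1})^T$.
\end{Definition}

A \emph{Gaussian tensor} $\G$ is a standard normal element of the space of symmetric tensors. Its law is orthogonally invariant, and $\EE[\G\x^r\,\G\y^r]=(\x^T\y)^r$. Covariances of random symmetric matrices also refer to the Frobenius inner product.

\begin{Lemma}\label{gauss}
Let $\G$ be a Gaussian tensor.
\begin{enumerate}
\item[(i)] For a unit vector $\x$, the matrix $\G\x^{r-2}$ has covariance at least $r^{-2}I$.
\item[(ii)] For any orthogonal projector $\Pi$ on the space of symmetric tensors and any $u\ge0$, we have $\PP(\|\Pi\G\|>\sqrt{rn}+u)\le2e^{-u^2/2}$.
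\end{enumerate}
\end{Lemma}
\begin{proof}
(i) We may take $\x=\mathbf e_1$. The entries $g_{ij1\cdots1}$ with $i\le j$ are independent, and each has variance at least $1/(r(r-1))$.

(ii) For unit vectors,
\[
\EE\big[(\Pi\G)\x^r-(\Pi\G)\y^r\big]^2\le2-2(\x^T\y)^r\le r\|\x-\y\|^2 .
\]
The Sudakov--Fernique inequality gives $\EE\max_{\|\x\|=1}(\Pi\G)\x^r\le\sqrt{rn}$. Now apply Gaussian concentration to the maxima for $\G$ and $-\G$. Both tools can be found in \cite{Vershynin}.
\end{proof}

\section{Computation of eigenvalues of tensors}
\subsection{The optimization model and a certificate}
We treat the two kinds of eigenvalue together. Put
\[
\begin{array}{llll}
\text{Z-case:}& b(\y)=\|\y\|^r,&\kappa=1,&r_0=40,\\[2pt]
\text{H-case ($r$ even):}& b(\y)=n^{r/2-1}\sum_iy_i^r,&\kappa=\sqrt n,&r_0=130 .
\end{array}
\]
On the unit sphere, $1\le b\le n^{r/2-1}$. The Rayleigh quotient
\[
f_\A(\y)=\frac{\A\y^r}{b(\y)}
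\]
is linear in $\A$ and homogeneous of degree zero in $\y$. Its stationary points on the sphere are the eigenvectors. The eigenvalue is $f_\A(\x)$ in the Z-case and $n^{r/2-1}f_\A(\x)$ in the H-case.

For a unit vector $\x$, let $\g_\A(\x)$ and $B_\A(\x)$ be the gradient and Hessian at $0$ of
\begin{equation}\label{chart}
F(\p)=f_\A(\x+\p),\qquad \p\in\x^\perp .
\end{equation}
Both are linear functions of the matrix $\A\x^{r-2}$.

\begin{Lemma}\label{deriv}
There are constants $c_1,c_2\ge1$, depending only on $r$, such that the following hold with $\beta=c_1\kappa^3$.
\begin{enumerate}
\item[(i)] For $\|\y\|\ge1/2$ and $j=1,2,3$, we have $\|\nabla^jf_\A(\y)\|\le\beta\|\A\|$. For unit $\x$, both $\|\g_\A(\x)\|$ and $\|B_\A(\x)\|$ are at most $\beta\|\A\x^{r-2}\|$.
\item[(ii)] For a Gaussian tensor $\G$ and unit $\x$, the pair $(\g_\G(\x),B_\G(\x))$ has covariance at least $(c_2\kappa\, b(\x))^{-2}I$.
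\end{enumerate}
\end{Lemma}
\begin{proof}
For $\|\y\|\ge1/2$ and $j\le3$ we have $\|\nabla^jb(\y)\|\le C\kappa^jb(\y)$. This is clear in the Z-case. In the H-case it follows from $\sum_i|y_i|^{r-j}|u_i|^j\le\|\y\|_r^{r-j}\|\uu\|^j$ and $\|\y\|_r\ge n^{-1/2}\|\y\|$. Since $b(\y)\ge\|\y\|^r$, the quotient rule gives (i).

For (ii), let $\g$ be a vector and $B$ a symmetric operator on $\x^\perp$. Put $P=I-\x\x^T$ and
\[
q_1(\p)=b(\x)\g^T\p,\qquad q_2(\p)=(\g^T\p)(\nabla b(\x)^T\p)+\tfrac12b(\x)\p^TB\p .
\]
Define a symmetric tensor $\E$ by
\[
\E\y^r=(\x^T\y)^{r-1}q_1(P\y)+(\x^T\y)^{r-2}q_2(P\y).
\]
Then $f_\E(\x+\p)=\g^T\p+\frac12\p^TB\p+O(\|\p\|^3)$, and $\|\E\|_F\le C\kappa\, b(\x)(\|\g\|+\|B\|_F)$. So the linear map $\E\mapsto(\g_\E(\x),B_\E(\x))$ has a right inverse of norm at most $c_2\kappa\, b(\x)$. This proves (ii).
\end{proof}

\begin{Definition}
A unit vector $\x$ is \emph{certified} for $\A$ if $B=B_\A(\x)$ is positive definite and
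\[
8\beta\,\|\A\|_F\,\tr(B^{-1})\,\|B^{-1}\g_\A(\x)\|\le1 .
\]
\end{Definition}
This can be checked in $O(N)$ operations. Part (i) of the next lemma, with $\mu=1/\tr(B^{-1})$ and $\Lambda=\beta\|\A\|_F$, shows that a certified vector is an approximate eigenvector in Smale's sense. From it, accuracy $\epsilon$ is reached in $O(\log\log(1/\epsilon))$ Newton steps.

\begin{Lemma}\label{newton}
Let $\Lambda\ge\beta\|\A\|$ and $\mu>0$.
\begin{enumerate}
\item[(i)] Suppose that $B=B_\A(\x)\succeq\mu I$ and $\|B^{-1}\g_\A(\x)\|\le\mu/(8\Lambda)$. Then the Newton iterates $\p_0=0,\p_1,\dots$ for \eqref{chart} have a limit $\p_*$, and
\[
\|\p_i-\p_*\|\le4^{1-2^i}\|\p_*\|,\qquad\|\p_*\|\le\mu/(4\Lambda).
\]
The vector $\x_*=(\x+\p_*)/\|\x+\p_*\|$ is an eigenvector, and $B_\A(\x_*)\succeq\frac\mu2I$.
\item[(ii)] The vector $\g_\A(\x)$ and the ordered eigenvalues of $B_\A(\x)$ are $C\Lambda$-Lipschitz on the sphere.
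\item[(iii)] If $\x_*$ is an eigenvector with $B_\A(\x_*)\succeq\mu I$, then every unit vector within distance $c\mu^2/(n\beta^2\|\A\|_F^2)$ of $\x_*$ is certified.
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) The Hessian of $F$ is $\Lambda$-Lipschitz. Hence $\p\mapsto\p-B^{-1}\nabla F(\p)$ is a $\frac14$-contraction of the ball $\|\p\|\le\mu/(4\Lambda)$ into itself. Let $\p_*$ be its fixed point. On the ball of twice that radius, $\nabla^2F\succeq\frac\mu2I$. By induction the iterates stay in the larger ball and satisfy $\|\p_{i+1}-\p_*\|\le(\Lambda/\mu)\|\p_i-\p_*\|^2$. This gives the rate.

Put $\y=\x+\p_*$. By homogeneity, $\nabla f_\A(\y)=0$ and $\nabla^2f_\A(\y)\y=0$. Every $\uu\perp\y$ differs by a multiple of $\y$ from a vector in $\x^\perp$ of norm at least $\|\uu\|$. Thus $\uu^T\nabla^2f_\A(\y)\uu\ge\frac\mu2\|\uu\|^2$. Finally, $\nabla^2f_\A(\x_*)=\|\y\|^2\nabla^2f_\A(\y)$ and $\|\y\|\ge1$.

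(ii) We have $\g_\A(\x)=\nabla f_\A(\x)$. The eigenvalues of $B_\A(\x)$ are the $n-1$ smallest eigenvalues of $P\nabla^2f_\A(\x)P+2\Lambda\x\x^T$. Both expressions are $C\Lambda$-Lipschitz by Lemma \ref{deriv}.

(iii) Take $\Lambda=\beta\|\A\|_F$, so that $\mu\le\Lambda$. At distance $d\le c\mu^2/(n\Lambda^2)$ from $\x_*$, part (ii) gives $B\succeq\frac\mu2I$ and $\|\g\|\le C\Lambda d$. The quantity in the certificate is then at most $Cn\Lambda^2d/\mu^2$, which is at most $1$ for small $c$.
\end{proof}

\subsection{Cubic regularization along a random path}
Let $D\ge1$ be a constant, to be chosen in Section 5. Put $M=\sqrt{rn}+2\sqrt{Dn}$. By Lemma \ref{gauss}, a Gaussian tensor, or a projection of one, has norm above $M$ with probability at most $2e^{-2Dn}$.

Call a unit vector $\x$ \emph{admissible} if $b(\x)\le2M$. In the Z-case every unit vector is admissible. Let $\gamma=c_2$ in the Z-case and $\gamma=2c_2\sqrt nM$ in the H-case. At admissible points, the covariance in Lemma \ref{deriv}(ii) is at least $\gamma^{-2}I$. Define
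\begin{gather*}
L=8\beta M,\qquad s=\frac{10^{-14}}{\gamma^2M},\qquad t=\frac{s}{8L},\qquad\Delta=\frac{st^2}{4},\\
h=10^4\gamma st,\qquad h_0=t^2,\qquad K=\Big\lfloor\frac1{2h^2}\Big\rfloor ,
\end{gather*}
and put $a=\sqrt{1-h^2}$ and $a_0=\sqrt{1-h_0^2}$. Note that $h_0\le h$. The orders of magnitude are as follows.
\[
\begin{array}{c|ccccccc}
&\gamma&L&s&t&h&h_0&K\\\hline
\text{Z-case}&1&n^{1/2}&n^{-1/2}&n^{-1}&n^{-3/2}&n^{-2}&n^3\\
\text{H-case}&n&n^2&n^{-5/2}&n^{-9/2}&n^{-6}&n^{-9}&n^{12}
\end{array}
\]

Iteration $k$ works with a tensor $\X_k$ and a unit vector $\x_k$. Write $f_k,\g_k,B_k$ for the value, gradient and Hessian of $f_{\X_k}$ at $\x_k$. The cubic model is
\[
m_k(\p)=f_k+\g_k^T\p+\tfrac12\p^TB_k\p+\tfrac L6\|\p\|^3,\qquad\p\in\x_k^\perp .
\]
By Lemma \ref{deriv},
\begin{equation}\label{over}
f_{\X_k}(\x_k+\p)\le m_k(\p)\qquad\text{whenever }\|\X_k\|\le M .
\end{equation}
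We say that iteration $k$ \emph{passes} if
\begin{equation}\label{test}
B_k\succ sI\qquad\text{and}\qquad\|B_k^{-1}\g_k\|\le t .
\end{equation}

If it does not pass, we form a safeguard step $\p_k^S$, which takes the place of the Cauchy point. When $B_k\succ sI$, put $\p_k^S=-tB_k^{-1}\g_k/\|B_k^{-1}\g_k\|$. Otherwise, symmetric elimination on $B_k-sI$ yields a unit vector $\vv_k$ with $\vv_k^TB_k\vv_k\le s$, without using $\g_k$. We then put $\p_k^S=\pm t\vv_k$, with the sign for which $\g_k^T\p_k^S\le0$.

The trial step $\p_k$ may come from any fixed rule that uses only the model, costs $O(n^3)$ and ensures $m_k(\p_k)\le m_k(\p_k^S)$. One such rule is $\p_k=\p_k^S$.

\begin{Algorithm}[One run on a tensor $\T$]\label{run}\
\begin{enumerate}
\item Draw $J$ uniformly from $\{1,\dots,K\}$. Draw $U$ uniformly from the orthogonal matrices in the Z-case, and from the diagonal sign matrices in the H-case.
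\item With independent Gaussian tensors $\G_1,\dots,\G_J$, define
\[
\X_J=a_0\,\T\circ U+h_0\G_J,\qquad \X_k=a\X_{k+1}+h\G_k\quad(k=J-1,\dots,1).
\]
\item Put $\x_1=n^{-1/2}(1,\dots,1)^T$. For $k=1,\dots,J$ do the following.
\begin{enumerate}
\item If $\x_k$ is not admissible, the run fails. Otherwise evaluate $\X_k\x_k^{r-2}$.
\item If $k=J$, stop. The run \emph{succeeds} and returns $U\x_J$ if \eqref{test} holds, and it fails otherwise.
\item If \eqref{test} fails and $m_k(\p_k)\le f_k-\Delta$, \emph{accept} the step and put $\x_{k+1}=(\x_k+\p_k)/\|\x_k+\p_k\|$. In all other cases put $\x_{k+1}=\x_k$.
\end{enumerate}
\end{enumerate}
\end{Algorithm}

The path is defined backwards from $\T\circ U$ and then traversed forwards. The tensor $\T$ enters only through the products $\T\y^{r-2}$ at the \emph{query points} $\y=U\x_k$. The \emph{record} of a run consists of $U$, $J$, the points $\x_k$ and the evaluated matrices $\X_k\x_k^{r-2}$.

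\subsection{Taking the random numbers from the input}
The tensors $\G_k$ need not be formed. Write
\begin{equation}\label{split}
\X_k=\alpha_k\,\T\circ U+\W_k,\qquad\alpha_k=a_0a^{J-k}.
\end{equation}
The Gaussian process $\W$ satisfies $\EE[\W_k\y^r\,\W_l\z^r]=\Gamma_{kl}(\y^T\z)^r$, where $\Gamma_{kl}=a^{|k-l|}-\alpha_k\alpha_l$. Differentiating twice in $\y$ and in $\z$ gives the covariances of the matrices $\W_k\y^{r-2}$.

Given $\T$, $U$ and $J$, the point $\x_k$ is determined by the earlier matrices $\W_l\x_l^{r-2}$. So we can generate $\W_k\x_k^{r-2}$ from its conditional normal law, by extending a Cholesky factorization. The covariance matrix is positive definite by Lemma \ref{gauss}(i) and $\Gamma\succ0$. The total cost is $O(K^3n^6)$.

We obtain $U$ from normal variables by orthogonalization or by taking signs. We obtain $J$ as the position of the largest of $K$ normal variables. A run thus needs at most $3Kn^2$ standard normal variables. For $r\ge r_0$ we have $K^3n^6=O(N)$, so it costs $O(KN)$.

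For $\ell$ runs, put $R=3\ell Kn^2$. Reserve the first $R$ entries $a_{i_1\cdots i_r}$ with $i_1<\dots<i_r$, in lexicographic order. Let $\Pi$ be the orthogonal projector that sets these entries and their permutations to zero. If $\A$ is Gaussian, the reserved numbers $\sqrt{r!}\,a_{i_1\cdots i_r}$ are independent standard normal variables, and they are independent of $\Pi\A$.

\begin{Algorithm}[A certified eigenvector of $\A$]\label{full}\
\begin{enumerate}
\item If $R>\binom nr$, go to Step 3.
\item For $i=1,\dots,\ell$, perform a run on $\Pi\A$ using the $i$th block of $3Kn^2$ reserved numbers. If it succeeds, apply $\lceil\log_2n\rceil$ Newton steps for $f_\A$ to the returned vector and normalize. If the result is certified for $\A$, output it and stop. An attempt that would divide by zero is abandoned.
\item Apply the exhaustive method of Section 5.
\end{enumerate}
\end{Algorithm}

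\section{Convergence analysis}
We first show that one run succeeds with constant probability. We then show that this remains true conditionally on the earlier runs. Throughout this section $n$ is sufficiently large in terms of $r$ and $D$.

\subsection{One run}
The idea is as follows. If the Hessian has a small eigenvalue, the next random change of the tensor usually permits a decrease of $\Delta$. The changes themselves add only a martingale and a bounded drift to the objective. Since the objective is bounded, most iterations must pass.

\begin{Lemma}\label{one}
Let $r\ge3$, with $r$ even in the H-case. A run on a Gaussian tensor succeeds with probability at least $5\cdot10^{-4}$.
\end{Lemma}
\begin{proof}
Given $J$, the tensors $\X_1,\dots,\X_J$ are jointly centered Gaussian, with covariances $a^{|k-l|}I$. They therefore have the law of an initial segment of the chain
\[
\X_1=\G'_0,\qquad\X_{k+1}=a\X_k+h\G'_k\quad(1\le k\le K),
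\]
where the $\G'_k$ are independent Gaussian tensors. Apply the updating rule to this whole chain, without stopping. It suffices to bound from below the probability that all $\x_k$ are admissible and that an independent uniform iteration $J$ passes. Note that $\x_k$ is a function of $\X_1,\dots,\X_{k-1}$.

\emph{Steps are rarely rejected.} Suppose that iteration $k$ does not pass. We have $Lt^3/6=st^2/48$. If $B_k\succ sI$, then $\p_k^S$ is a shortened Newton step, so $\g_k^T\p_k^S\le-(\p_k^S)^TB_k\p_k^S$. Hence
\[
m_k(\p_k^S)-f_k\le-\tfrac12st^2+\tfrac1{48}st^2\le-\Delta .
\]
Otherwise
\[
m_k(\p_k^S)-f_k\le-t|\g_k^T\vv_k|+\tfrac12st^2+\tfrac1{48}st^2 ,
\]
which is at most $-\Delta$ unless $|\g_k^T\vv_k|<st$.

Condition on $\X_1,\dots,\X_{k-1}$ and suppose that $\x_k$ is admissible. By Lemma \ref{deriv}(ii), the pair $(\g_k,B_k)$ is normal with covariance at least $(h/\gamma)^2I$. Condition also on $B_k$, which fixes $\vv_k$. Then $\g_k^T\vv_k$ is normal with standard deviation at least $h/\gamma$. Therefore
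\begin{equation}\label{reject}
\PP(\x_k\text{ is admissible, \eqref{test} fails, no step is accepted})\le\frac{\gamma st}{h}=10^{-4}.
\end{equation}

\emph{Few steps are accepted.} Let $I_k$ be the indicator that step $k$ is accepted. Let $\Omega$ be the event that $\|\X_k\|\le M$ for all $k\le K+1$. It has probability $1-o(1)$. Put $\xi_k=f_{\G'_k}(\x_{k+1})$. Given the past, $\xi_k$ is centered with variance $b(\x_{k+1})^{-2}\le1$. On $\Omega$, linearity and \eqref{over} give
\[
f_{k+1}=af_{\X_k}(\x_{k+1})+h\xi_k\le a(f_k-\Delta I_k)+h\xi_k .
\]
Summing yields
\begin{equation}\label{energy}
a^{-k}f_{k+1}\le f_1-\Delta\sum_{j\le k}I_j+S_k,\qquad S_k=h\sum_{j\le k}a^{-j}\xi_j .
\end{equation}
Since $a^{2K}\ge1-Kh^2\ge1/2$, the martingale $S$ satisfies $\EE[S_K^2\mid\X_1]\le1$. Also $f_1$ is standard normal, because $b(\x_1)=1$. By Kolmogorov's inequality, the event
\[
\Omega'=\Big\{f_1\le-3,\ \max_{k\le K}S_k\le2\Big\}
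\]
has probability at least $\frac34\PP(f_1\le-3)>10^{-3}$.

On $\Omega\cap\Omega'$, inequality \eqref{energy} gives $f_k\le-1/2$ for all $k$. Since $|f_k|\le M/b(\x_k)$, all $\x_k$ are admissible. The same inequality gives $\Delta\sum_{j\le K}I_j\le2M$. Our parameters satisfy
\[
K\Delta\ge\frac{st^2}{16h^2}=\frac{1}{16\cdot10^8\gamma^2s}=62500\,M .
\]
So, on this event, the fraction of iterations with an accepted step is below $10^{-4}$. Together with \eqref{reject}, the probability of success is at least $10^{-3}-2\cdot10^{-4}-o(1)$.
\end{proof}

\subsection{Repeated runs on the same tensor}
Lemma \ref{one} averages over the input. It leaves open that most tensors defeat every run. To exclude this, we first observe that a run sees the tensor with limited precision. Put $\nu=h_0/(2r)$.

\begin{Lemma}\label{noisy}
Without changing the joint law of $\T$ and the record, a run can be realized by a procedure that uses private randomness and receives from $\T$ only the answers
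\[
Y=\T\y^{r-2}+\nu Z
\]
at its query points $\y$. Here each $Z$ is a new standard normal symmetric matrix.
\end{Lemma}
\begin{proof}
In \eqref{split} we have $\G_J=\W_J/h_0$ and $\G_k=(\W_k-a\W_{k+1})/h$ for $k<J$. This bidiagonal transformation has norm at most $2/h_0$, so $\Gamma\succeq(h_0/2)^2I$. We may therefore write $\W_k=\W'_k+(h_0/2)\G''_k$, where the process $\W'$ and the Gaussian tensors $\G''_k$ are all independent.

The tensor $\G''_k$ is used only once, at a point $\x_k$ that is independent of it. By Lemma \ref{gauss}(i), its contribution has covariance at least $\nu^2I\succeq\alpha_k^2\nu^2I$. Thus this contribution can be replaced by $\alpha_k\nu U^TZU$ plus an independent normal matrix. The latter, like $\W'$, is generated privately. The remaining terms of $\X_k\x_k^{r-2}$ add up to $\alpha_kU^TYU$.
\end{proof}

For the rest of this section assume that
\begin{equation}\label{range}
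r\ge r_0,\qquad 1\le\ell\le n^{(r-r_0+4)/3}.
\end{equation}
Then $R\le\binom nr$. Let $\A$ be Gaussian and put $\T=\Pi\A$. The reserved numbers are independent of $\T$. So the joint law of $\T$ and the $\ell$ records can be studied in the realization of Lemma \ref{noisy}. Put
\[
\theta=n^{-1/2}\log n\quad\text{(Z-case)},\qquad\theta=(2Mn^{1-r/2})^{1/r}\log n\quad\text{(H-case)}.
\]
A unit vector $\y$ is \emph{new} for a run if $\|\y\|_\infty\le\theta$ and $|\y^T\y'|\le\theta$ for every query point $\y'$ of the earlier runs. A run is \emph{good} if it succeeds and all its query points are new.

The kernel of $\Pi$ has an orthonormal basis of $R$ tensors $\sqrt{r!}\,\Sym(\mathbf e_{i_1}\otimes\dots\otimes\mathbf e_{i_r})$. Consequently
\begin{equation}\label{reserved}
\|\E\y^{r-2}\|_F\le C\sqrt R\,\theta^{r-2}\|\E\|_F\qquad\text{if }\Pi\E=0\text{ and }\|\y\|_\infty\le\theta .
\end{equation}

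Let $\mathfrak F_i$ be the $\sigma$-field generated by the private randomness and the answers of the first $i$ runs. Let $\Omega_i\in\mathfrak F_i$ be the event that all these answers have Frobenius norm at most $2\sqrt nM$. The next lemma is the main step.

\begin{Lemma}\label{fresh}
Assume \eqref{range} and let $0\le i<\ell$. On $\Omega_i$,
\[
\PP(\text{run }i+1\text{ is good}\mid\mathfrak F_i)\ge10^{-4}.
\]
\end{Lemma}
\begin{proof}
Condition on $\mathfrak F_i$. Let $\y_1,\dots,\y_Q$ be the earlier query points, where $Q\le\ell K$. Let $\mathbf Y$ be the list of answers. Lists of matrices carry the Euclidean norm. Define a linear map and its adjoint by
\[
\Phi\E=(\E\y_j^{r-2})_{j\le Q},\qquad\Phi^*\mathbf H=\sum_{j\le Q}\Sym\big(H_j\otimes\y_j^{\otimes(r-2)}\big).
\]

\emph{Step 1: the conditional law of $\T$.} Each query point is a function of private randomness and earlier answers. Hence the likelihood of $\T$ is proportional to $\exp(-\|\mathbf Y-\Phi\T\|^2/(2\nu^2))$, just as if the points had been fixed in advance. Take a new Gaussian tensor $\G$ and a new list $\mathbf Z$ of standard normal symmetric matrices, and put
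\[
\mathbf H=(\Phi\Pi\Phi^*+\nu^2I)^{-1}(\mathbf Y-\Phi\Pi\G-\nu\mathbf Z).
\]
Comparing means and covariances shows that $\Pi(\G+\Phi^*\mathbf H)$ has the conditional law of $\T$. We may thus assume that
\[
\T=\G+\E,\qquad\E=\Phi^*\mathbf H-(I-\Pi)(\G+\Phi^*\mathbf H).
\]
The tensor $\E$ depends on $\G$, so we bound it uniformly over all new points.

\emph{Step 2: $\E$ is small at new points.} With probability $1-o(1)$ we have $\|\Pi\G\|\le M$, $\|(I-\Pi)\G\|_F\le2\sqrt R$, and $\nu\|Z_j\|_F\le\sqrt nM$ for all $j$. Every matrix in the list $\mathbf Y-\Phi\Pi\G-\nu\mathbf Z$ then has Frobenius norm at most $4\sqrt nM\le Cn$. Therefore
\[
\|\Phi^*\mathbf H\|_F\le\sum_j\|H_j\|_F\le\sqrt Q\,\|\mathbf H\|\le C\nu^{-2}n\,\ell K .
\]
Let $\y$ be new. Contract any permutation of $H_j\otimes\y_j^{\otimes(r-2)}$ with $\y$ in $r-2$ modes. At least $r-4$ of these modes carry $\y_j$, so the result has Frobenius norm at most $\theta^{r-4}\|H_j\|_F$. We bound the second term of $\E$ by \eqref{reserved}. Since $R=3\ell Kn^2$, we obtain
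\begin{equation}\label{tau}
\|\E\y^{r-2}\|_F\le\tau:=C\theta^{r-4}\nu^{-2}n^2(\ell K)^{3/2}\qquad\text{for all new }\y .
\end{equation}
Up to powers of $\log n$, the factor $\theta^{r-4}$ is at most $n^{(4-r)/2}$ in the Z-case and $n^{(7-r)/2}$ in the H-case. The factor $\nu^{-3}n^2K^{5/2}$ has order $n^{31/2}$ and $n^{59}$ respectively. By \eqref{range}, $\ell^{3/2}$ is at most $n^{(r-36)/2}$ and $n^{(r-126)/2}$ respectively. In both cases
\begin{equation}\label{tv}
K\tau/\nu\le Cn^{-1/2}(\log n)^r=o(1).
\end{equation}

\emph{Step 3: a run on $\G$.} Such a run succeeds with probability at least $5\cdot10^{-4}$, by Lemma \ref{one}. The tensor $\G\circ U$ is independent of $U$. Hence so are the iterates $\x_k$. For an admissible $\x$ and any unit $\z$,
\[
\PP(|\z^TU\x|>\theta)\le2e^{-(\log n)^2/2}.
\]
In the Z-case this is the usual bound for a spherical cap. In the H-case it is Hoeffding's inequality, because admissibility gives $\|\x\|_\infty\le\theta/\log n$. Let $\z$ range over $\y_1,\dots,\y_Q$ and the coordinate vectors. There are at most $K(Q+n)$ pairs $(\z,\x_k)$, a polynomial number. So all query points are new with probability $1-o(1)$.

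\emph{Step 4: coupling.} Fix $\G$ and $\mathbf Z$ for which \eqref{tau} holds. Perform runs on $\G$ and on $\G+\E$ with the same private randomness. As long as their answers agree, so do their query points. At a new query point, the two answers are normal with covariance $\nu^2I$, and their means are within $\tau$ of each other. They can be coupled to agree except with probability $\tau/\nu$. There are at most $K$ queries. Hence the run on $\G+\E$ is good with probability at least
\[
5\cdot10^{-4}-o(1)-K\tau/\nu\ge10^{-4}.\qedhere
\]
\end{proof}

\begin{Theorem}\label{many}
Assume \eqref{range}, let $n$ be sufficiently large, and let $\A$ be a Gaussian tensor. Carry out all $\ell$ attempts in Step 2 of Algorithm \ref{full}, without stopping at the first output. For each $j\le\ell$, with probability at least
\[
1-e^{-10^{-5}j}-e^{-Dn},
\]
at least $10^{-5}j$ of the first $j$ attempts give certified vectors whose limits $\x_*$ satisfy $B_\A(\x_*)\succeq\frac s4I$ and have pairwise inner products of modulus at most $2\theta=o(1)$.
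\end{Theorem}
\begin{proof}
Let $\chi_i$ be the indicator that run $i$ is good or $\Omega_{i-1}$ fails. It is $\mathfrak F_i$-measurable. By Lemma \ref{fresh}, $\sum_{i\le j}\chi_i$ dominates a binomial variable with parameters $j$ and $10^{-4}$. By Chernoff's bound, the sum is at least $10^{-5}j$ except with probability $e^{-10^{-5}j}$. The event $\Omega_\ell$ holds whenever $\|\T\|\le M$ and all noise matrices satisfy $\nu\|Z\|_F\le\sqrt nM$. Its complement therefore has probability $O(e^{-2Dn})$. Outside these two exceptional events, at least $10^{-5}j$ of the first $j$ runs are good.

Next consider the bounds
\[
\|\A\|\le M,\quad\|\T\|\le M,\quad\|\A-\T\|_F\le2\sqrt R,\quad\|\W_J\x_J^{r-2}\|\le h_0M ,
\]
where the last is required for every successful run. Since $\W_J=h_0\G_J$, they hold except with probability $O(\ell e^{-2Dn})$. Together with the probability that $\Omega_\ell$ fails, this is at most $e^{-Dn}$.

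Assume these bounds and consider a good run. By \eqref{reserved},
\[
\|(\X_J-\A\circ U)\x_J^{r-2}\|\le(1-a_0)M+h_0M+CR\theta^{r-2}\le3h_0M .
\]
Here we used $R\theta^{r-2}=O(\tau)=o(\nu)$, which follows from \eqref{tv}. Let $\g$ and $B$ be the gradient and Hessian for $\A\circ U$ at $\x_J$. By Lemma \ref{deriv}(i), they differ from $\g_J$ and $B_J$ by at most $3\beta h_0M\le st\le s/2$. Since iteration $J$ passes, we get $B\succeq\frac s2I$ and $\|B^{-1}B_J\|\le2$. Thus
\[
\|B^{-1}\g\|\le2t+\frac2s\,st=4t=\frac{s/2}{8\beta M}.
\]
Lemma \ref{newton}(i) applies with $\mu=s/2$ and $\Lambda=\beta M$. As $b$ is invariant under $U$, Newton's method for $f_\A$ converges from $U\x_J$ to an eigenvector $\x_*$ at distance $O(t)$, and $B_\A(\x_*)\succeq\frac s4I$.

After $\lceil\log_2n\rceil$ steps the error is $O(4^{-n})$. The radius in Lemma \ref{newton}(iii) is at least $n^{-C}$, so the result is certified. Finally, the vectors returned by two good runs have inner product of modulus at most $\theta$, and $t=o(\theta)$.
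\end{proof}

\section{The average cost}
It remains to treat the inputs on which all runs fail. We use a special case of a theorem of Renegar.

\begin{Proposition}[\cite{Renegar}]\label{ren}
Let a real polynomial of degree at most $d\ge2$ in $n$ variables have its real zero set in the unit ball, and let $0<\epsilon<1$. With $d^{O(n)}\log\log(3+1/\epsilon)$ operations, one can compute a list of points such that every connected component of the zero set is within distance $\epsilon$ of a listed point.
\end{Proposition}

The unit eigenvectors of $\A$ are the real zeros of one polynomial of degree at most $4r$. To form it, add $(\x^T\x-1)^2$ to the sum of the squared $2\times2$ minors of $[\A\x^{r-1},\x]$ in the Z-case, or of $[\A\x^{r-1},\x^{[r-1]}]$ in the H-case. The \emph{exhaustive method} applies Proposition \ref{ren} to this polynomial with $\epsilon=2^{-j}$ for $j=1,2,\dots$. It normalizes the nonzero listed points and stops at the first certified one.

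\begin{Lemma}\label{exh}
On a Gaussian tensor the exhaustive method stops almost surely. Its cost $X$ satisfies $\EE X^2\le e^{D_0n}$, where $D_0$ depends only on $r$.
\end{Lemma}
\begin{proof}
Let $\mu_*$ be the minimum, over all unit eigenvectors $\x$, of the least singular value of $B_\A(\x)$. If $\mu_*>0$, a global minimizer of $f_\A$ on the sphere is an isolated eigenvector with Hessian at least $\mu_*I$. By Lemma \ref{newton}(iii), the method stops after at most
\[
j_*=C\log\big(2+n\beta\|\A\|_F/\mu_*\big)
\]
rounds, and $X\le e^{Cn}j_*^2$.

We now bound the lower tail of $\mu_*$. Fix a unit vector $\x$. By Lemma \ref{deriv}(ii), the pair $(\g_\A(\x),B_\A(\x))$ is the sum of $n^{-C}$ times a standard normal pair and an independent term. Use the $n-1$ gradient coordinates of the first summand, and its Hessian component along the identity, which shifts all eigenvalues equally. This gives, for $u>0$,
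\[
\PP\big(\|\g_\A(\x)\|\le u,\ \sigma_{\min}(B_\A(\x))\le u\big)\le(n^Cu)^n .
\]
Let $0<\delta\le1$ and $\rho=\delta^{-1/(2n)}$. The sphere has a $\delta$-net of at most $2n(3/\delta)^{n-1}$ points. Suppose that $\mu_*\le\delta$ and $\|\A\|\le\rho$. By Lemma \ref{newton}(ii), the displayed event then holds at some net point with $u=C\beta\rho\delta$. A union bound and Markov's inequality give
\[
\PP(\mu_*\le\delta)\le n^{Cn}\rho^n\delta+\frac{\EE\|\A\|}{\rho}\le n^{Cn}\delta^{1/2}+C\sqrt n\,\delta^{1/(2n)} .
\]
Hence $\mu_*>0$ almost surely and $\EE j_*^4\le n^C$. None of the constants in this proof involves $D$.
\end{proof}

\begin{Theorem}\label{main}
Fix $r\ge40$ in the Z-case, or an even $r\ge130$ in the H-case. Take $D=D_0+1$ and $\ell=\lceil10^5Dn\rceil$. Then the deterministic Algorithm \ref{full} has the following properties.
\begin{enumerate}
\item[(i)] It stops on almost every real symmetric tensor $\A$. Whenever it stops, its output is certified, so Newton's method converges quadratically from it to an eigenvector that is a nondegenerate local minimizer of $f_\A$ on the sphere.
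\item[(ii)] Its expected cost on a Gaussian tensor is $O(n^3N)$ in the Z-case and $O(n^{12}N)$ in the H-case. The constants depend only on $r$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Part (i) follows from Lemmas \ref{newton} and \ref{exh}. By Lemma \ref{exh}, the expected cost is finite for every $n$. So for (ii) we may assume that $n$ is large. Then $\ell\le n^{4/3}$, and \eqref{range} holds.

By Theorem \ref{many}, the first $j$ attempts give no output with probability at most $e^{-10^{-5}j}+e^{-Dn}$. The expected number of attempts is therefore at most
\[
\sum_{j=0}^{\ell-1}\big(e^{-10^{-5}j}+e^{-Dn}\big)=O(1).
\]
Each attempt costs $O(KN)$, including the Newton steps and the certificate. Step 3 is reached with probability at most $2e^{-Dn}$. By the Cauchy--Schwarz inequality and Lemma \ref{exh}, it contributes at most $(2e^{-Dn}e^{D_0n})^{1/2}\le1$ to the expectation. The total is $O(KN)$, and $K\asymp n^3$ or $K\asymp n^{12}$ in the two cases.
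\end{proof}

\section{Conclusion}
A certified real eigenpair of a Gaussian symmetric tensor can be computed deterministically with polynomial expected cost. We proved this for Z-eigenpairs of fixed order $r\ge40$ and for H-eigenpairs of fixed even order $r\ge130$. The constants are far too large for practical use, and we report no experiments.

The eigenvalue obtained is only locally extreme. In the Z-case it does have the same order $\sqrt n$ as the extreme one. Indeed, for any $\epsilon>0$, with probability tending to one every local minimum of a Gaussian tensor is at most $-(2\sqrt{(r-1)/r}-\epsilon)\sqrt n$ \cite{ABC,Subag}. Applying the algorithm to $-\A$ gives local maxima.

We have not settled the lower orders, including the important cases $r=3$ and $r=4$. Lemmas \ref{one} and \ref{exh} hold for them, but the proof of Lemma \ref{fresh} does not. The thresholds $40$ and $130$ have not been optimized. At orders three and four, however, a single run evaluates more numbers than the tensor has entries, so a different argument will be needed.

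\end{document}
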